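# A SHORT PROOF OF THE MINIMAX ROBUSTNESS OF THE EXPONENTIALLY TILTED HELLINGER DISTANCE ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antoine and Dovonon showed that their exponentially tilted Hellinger distance (ETHD) estimator attains the minimax mean square error over shrinking Hellinger neighborhoods of a moment condition model. We give a short, self-contained proof. Three elementary inequalities show that the ETHD criterion, when small, agrees with the continuously updated GMM criterion. A coupling then carries the classical limit theorems over to perturbed data. We assume i.i.d. data, compact parameter and multiplier sets, a smooth and strongly identified model with nonsingular variances, and a moment function with more than two moments and a growth bound on its derivative. These conditions are weaker than the original ones and involve no exponential moments. The same argument gives efficiency under correct specification. For completeness, we also derive asymptotic normality under global misspecification by the standard method, under the original conditions with two implicit ones made explicit.

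**Keywords:** moment condition models; exponential tilting; Hellinger distance; minimax robust estimation; misspecification; coupling.

## 1. Introduction

Moment restrictions rarely hold exactly, so it matters how an estimator reacts when they fail. The failure is *local* if the distribution of the data approaches the model as the sample grows, and *global* if it stays at a fixed distance.

Kitamura, Otsu and Evdokimov (2013; KOE hereafter) treat local failures in the manner of Beran (1977). They bound from below the worst mean square error of Fisher consistent and regular estimators over Hellinger balls of radius $r/\sqrt n$, and show that the minimum Hellinger distance estimator attains the bound. Schennach (2007) handles global failures by inserting the exponentially tilted weights of Kitamura and Stutzer (1997) into a different criterion. Antoine and Dovonon (2018; AD hereafter) combine these ideas in the ETHD estimator.

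The central result of AD, and the one with the longest proof, is their Theorem 4.2: ETHD attains the KOE bound. The difficulty is that ETHD solves two nested problems with different objectives. Their proof, the only one we know, differentiates the inner solution and expands the resulting first-order conditions. It draws on eight auxiliary lemmas, Berge's maximum theorem, a global implicit function theorem, and several results of KOE.

In this paper, we compare the values of criteria instead of expanding first-order conditions. Let $L$ be the standardized length of the tilting parameter, $\rho$ that of the mean of the moment function, and $d$ twice the Hellinger distance induced by the tilt. Up to factors close to one, we show that
$$L\le d,\qquad \rho\le d,\qquad d^2\le L\rho .$$
The three quantities must therefore agree. Since $\rho^2$ is the continuously updated GMM criterion of Hansen, Heaton and Yaron (1996), ETHD has the expansion of efficient GMM. This one expansion covers the population functional, the estimator under perturbed data, and the estimator under correct specification. It yields Theorems 3.2, 3.3 and 4.1–4.3 of AD without using any result of AD or KOE.

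Several ingredients have antecedents. The bound on $L$ adapts Owen's (1990) bound on the empirical likelihood multiplier; Ostrovskii and Bach (2021) give related localization arguments. Showing by convexity that a constrained multiplier is interior follows Newey and Smith (2004). Comparing an estimator with the minimizer of a linearized criterion follows Pakes and Pollard (1989). The trimming and the decomposition behind (A.1) are used by KOE and AD, and maximal coupling is classical (Lindvall, 1992). Andrews, Gentzkow and Shapiro (2020) and Armstrong and Kolesár (2021) show that local Hellinger neighborhoods reduce asymptotically to ellipsoids, over which efficient GMM shares the minimax properties of KOE's estimator. Our contribution is the finite-sample comparison in Theorem 2.1 and the proof built on it.

The rest of the paper proceeds as follows. Section 2 studies the ETHD criterion. Sections 3 and 4 treat correct specification and local misspecification. Section 5 treats global misspecification, where we follow the usual route and claim no new method. Section 6 concludes, and the proofs are in Appendices A, B and C. All references to AD are to their November 2018 manuscript.

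## 2. The ETHD criterion

**2.1. Definition of ETHD.** Let $g:\mathcal X\times\Theta\to\mathbb R^m$, with $\mathcal X\subset\mathbb R^{k}$ and $\Theta\subset\mathbb R^p$, and let $\Lambda\subset\mathbb R^m$. We write $P_n$ for the empirical measure of an i.i.d. sample, and
$$H^2(P,Q)=\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2 .$$
Given a probability measure $Q$ and a function $f$, let $Q^\lambda$ have density $e^{\lambda'f}/E_Qe^{\lambda'f}$ with respect to $Q$. Then
$$H^2(Q^\lambda,Q)=2(1-\Delta_Q),\qquad \Delta_Q=\frac{E_Qe^{\lambda'f/2}}{(E_Qe^{\lambda'f})^{1/2}} .$$

When $f=f(x,\theta)$, call $(\theta,\lambda)$ *admissible* if $\lambda$ minimizes $E_Qe^{\lambda'f(X,\theta)}$ over $\Lambda$. An *ETHD solution for $(Q,f)$* is an admissible pair with the smallest $H(Q^\lambda,Q)$. If $f$ is bounded and continuous in $\theta$, and $\Theta$ and $\Lambda$ are compact, the admissible pairs form a compact set and a solution exists.

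Let $T(Q)$ be the $\theta$-component of a solution for $(Q,g)$. The estimator $(\hat\theta,\hat\lambda)$ is a solution for $(P_n,g)$, so that $\hat\theta=T(P_n)$. As usual, we take the existence of a measurable sample solution for granted. Ties may be broken in any way.

**2.2. Comparison with the GMM criterion.** The first result concerns a fixed value of $\theta$.

**Theorem 2.1.** *Let $f$ have mean $\mu$ and nonsingular variance $V$ under $Q$. Let $\kappa>0$ be such that $\|V^{-1/2}(f-\mu)\|\le\kappa$ almost surely and $\Lambda\supset\{\lambda:\|V^{1/2}\lambda\|\le1/\kappa\}$. Let $\lambda$ minimize $E_Qe^{\lambda'f}$ over $\Lambda$, and put*
$$\rho=\|V^{-1/2}\mu\|,\qquad d=2H(Q^\lambda,Q).$$

*(i) If $\kappa\rho<1/4$, then $d\le2\rho$.*

*(ii) If $\kappa d<1/2$, then $|d-\rho|\le\kappa d^2$ and $\|V^{1/2}(\lambda+V^{-1}\mu)\|^2\le12\kappa d^3$.*

In our applications $\kappa=o(\sqrt n)$, while $\rho$ or $d$ is $O(n^{-1/2})$. The errors are then negligible.

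**2.3. First-order expansion.** Let $P_*$ be the distribution that satisfies the model, and write $\dot g=\partial g/\partial\theta'$. Put
$$\mu(\theta)=E_{P_*}g(X,\theta),\qquad V(\theta)=\mathrm{Var}_{P_*}g(X,\theta),\qquad M(x)=\sup_{\theta\in\Theta}\|g(x,\theta)\| .$$

**Assumption 1.** *(i) $\Theta$ and $\Lambda$ are compact, and $0$ is interior to $\Lambda$. (ii) $g(X,\theta)$ is continuous at each $\theta$ with probability one, and $E_{P_*}M^2<\infty$. (iii) $\theta^*$ is the only zero of $\mu$. (iv) $V(\theta)$ is nonsingular for every $\theta\in\Theta$.*

**Assumption 2.** *(i) Almost surely, $g(X,\cdot)$ is continuously differentiable on a closed ball $\mathcal N\subset\Theta$ centered at $\theta^*$. (ii) $D(x)=\sup_{\theta\in\mathcal N}\|\dot g(x,\theta)\|$ is $P_*$-integrable. (iii) $G=E_{P_*}\dot g(X,\theta^*)$ has rank $p$.*

Define
$$\Omega=V(\theta^*),\qquad\Sigma=(G'\Omega^{-1}G)^{-1},\qquad A=\Sigma G'\Omega^{-1},\qquad\Pi=\Omega^{-1}(I-GA).$$
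In the next result the measures $Q_n$ may be random. If they are not, $o_P$ and $O_P$ reduce to $o$ and $O$.

**Theorem 2.2.** *Let Assumption 1 hold. Let $f_n(X,\theta)$ have mean $\mu_n(\theta)$ and variance $V_n(\theta)$ under $Q_n$, and let $(\theta_n,\lambda_n)$ be an ETHD solution for $(Q_n,f_n)$. Suppose that:*

*(a) $\sup_\theta\|f_n(X,\theta)\|\le b_n$ holds $Q_n$-almost surely, with $b_n=o_P(\sqrt n)$;*

*(b) $\mu_n\to\mu$ and $V_n\to V$ in probability, uniformly on $\Theta$;*

*(c) $z_n=\sqrt n\,\mu_n(\theta^*)=O_P(1)$.*

*Then $\theta_n\xrightarrow{P}\theta^*$, and $\lambda_n$ and $\mu_n(\theta_n)$ are $O_P(n^{-1/2})$. Suppose further that Assumption 2 holds and that:*

*(d) $\mu_n$ is continuously differentiable on $\mathcal N$, and its derivative converges in probability to $E_{P_*}\dot g(X,\cdot)$, uniformly on $\mathcal N$.*

*Then, up to $o_P(1)$ terms,*
$$\sqrt n(\theta_n-\theta^*)=-Az_n,\qquad\sqrt n\,\lambda_n=-\Pi z_n,\qquad4nH^2(Q_n^{\lambda_n},Q_n)=z_n'\Pi z_n .$$

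## 3. ETHD under correct specification

Applying Theorem 2.2 to the empirical measure gives Theorems 3.2 and 3.3 of AD, without their exponential moment condition.

**Theorem 3.1.** *Let the data be drawn from $P_*$. Under Assumption 1, $\hat\theta\xrightarrow{P}\theta^*$, and $\hat\lambda$ and $E_{P_n}g(X,\hat\theta)$ are $O_P(n^{-1/2})$. If Assumption 2 also holds, then*
$$\sqrt n\begin{pmatrix}\hat\theta-\theta^*\\ \hat\lambda\end{pmatrix}\xrightarrow{d}N\left(0,\begin{pmatrix}\Sigma&0\\0&\Pi\end{pmatrix}\right).$$
*Moreover, for any consistent $\hat\Omega$, the statistics $8n\big(1-\Delta_{P_n}(\hat\lambda,\hat\theta)\big)$ and $n\hat\lambda'\hat\Omega\hat\lambda$ differ by $o_P(1)$ and converge in distribution to $\chi^2_{m-p}$.*

## 4. ETHD under local misspecification

We now estimate a scalar $\tau(\theta^*)$ from data whose distribution is only close to $P_*$. Let
$$\mathcal X_n=\{x:M(x)\le m_n\},\qquad g_n(x,\theta)=g(x,\theta)\,\mathbb I(x\in\mathcal X_n),$$
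and let $\bar T(Q)$ be the $\theta$-component of an ETHD solution for $(Q,g_n)$. The neighborhoods of interest are
$$\mathcal B_n(r)=\{Q:H(Q,P_*)\le r/\sqrt n\},\qquad\mathcal B_n^\delta(r)=\{Q\in\mathcal B_n(r):E_QM^\alpha\le\delta\}.$$

**Assumption 3.** *(i) For every $x\in\mathcal X$, $g(x,\cdot)$ is continuous on $\Theta$ and continuously differentiable on $\mathcal N$. (ii) $E_{P_*}M^\alpha<\infty$ for some $\alpha>2$, and $m_n\propto n^a$ with $1/\alpha<a<1/2$. (iii) $\sup_{\mathcal X_n}D=o(n)$. (iv) $\tau$ is differentiable at $\theta^*$.*

Put $B^*=\nabla\tau(\theta^*)'\Sigma\nabla\tau(\theta^*)$. Our main result is the following.

**Theorem 4.1.** *Under Assumptions 1–3, the following hold for every $r>0$.*

*(i) The worst square bias satisfies*
$$\lim_{n\to\infty}\sup_{Q\in\mathcal B_n(r)}n\big(\tau\circ\bar T(Q)-\tau(\theta^*)\big)^2=4r^2B^* .$$

*(ii) The worst mean square error satisfies*
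$$\lim_{b\to\infty}\lim_{\delta\to\infty}\lim_{n\to\infty}\sup_{Q\in\mathcal B_n^\delta(r)}\int b\wedge n\big(\tau(\hat\theta)-\tau(\theta^*)\big)^2dQ^{\otimes n}=(1+4r^2)B^* .$$

*(iii) For every continuous $\ell:\mathbb R\to[0,\infty]$,*
$$\lim_{b\to\infty}\lim_{\delta\to\infty}\lim_{r\to\infty}\lim_{n\to\infty}\sup_{Q\in\mathcal B_n^\delta(r)}\int b\wedge\ell\Big(\sqrt n\big(\tau(\hat\theta)-\tau\circ\bar T(Q)\big)\Big)dQ^{\otimes n}=\int\ell\,dN(0,B^*).$$

*(iv) For every $\delta<\infty$ and every sequence $Q_n\in\mathcal B_n^\delta(r)$,*
$$\sqrt n\big(\hat\theta-\bar T(Q_n)\big)\xrightarrow{d}N(0,\Sigma)\quad\text{under }Q_n .$$
*If also $E_{Q_n}g(X,\theta^*+t/\sqrt n)=0$ for a fixed $t$, then $\sqrt n(\bar T(Q_n)-\theta^*)\to t$.*

The right-hand sides in (i)–(iii) are the lower bounds of KOE, which is why the result is one of minimax optimality. Our proof does not use those bounds.

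AD also assert two properties of the functionals themselves. Let $P_{\theta,\zeta}$ be a regular parametric submodel with $P_{\theta^*,0}=P_*$ and $E_{P_{\theta,\zeta}}g(X,\theta)=0$. Let $Q_n=P_{\theta_n,\zeta_n}$, with $\theta_n-\theta^*$ and $\zeta_n$ of order $n^{-1/2}$, so that $Q_n\in\mathcal B_n(r)$ eventually for some $r$. A functional $T_a$ is:

- *Fisher consistent* if $\sqrt n(T_a(Q_n)-\theta^*)\to t$ whenever $\theta_n=\theta^*+t/\sqrt n$;
- *regular* if $\sqrt n(T_a(P_n)-T_a(Q_n))$ has the same limit law under all such sequences $Q_n$.

Assumption 3 of AD contains our Assumptions 1–3. Its part (vii) also requires the following condition.

> **(E)** For every $r>0$ and every sequence $Q_n\in\mathcal B_n(r)$, $E_{Q_n}e^{\lambda'g_n(X,\theta)}$ converges uniformly on $\Lambda\times\Theta$ to $E_{P_*}e^{\lambda'g(X,\theta)}$, and this limit is continuous.

**Corollary 4.2.** *Under Assumptions 1–3 and (E), $g$ is bounded, and $T$ and $\bar T$ are Fisher consistent and regular. Hence Theorems 4.1, 4.2 and 4.3 of AD hold in full under their assumptions.*

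**Remark 1.** (i) We use KOE's normalization of $H$, as do the constants and proofs of AD's Section 4. With the extra factor $1/2$ in their equation (2), $4r^2$ would become $8r^2$.

(ii) Theorem 4.1 does not need (E). It therefore covers unbounded moment functions, such as $(x-\theta,(x-\theta)^2-1)'$ with standard normal $P_*$, which (E) excludes.

(iii) Our coupling replaces an appeal to contiguity in AD's Lemma C.7. The laws of the sample need not be contiguous. If $x$ is not an atom of $P_*$, then $Q_n=(1-1/n)P_*+\delta_x/n$ lies in $\mathcal B_n(\sqrt2)$. Yet $x$ appears in the sample with limiting probability $1-e^{-1}$ under $Q_n$, and with probability $0$ under $P_*$.

## 5. ETHD under global misspecification

Here the data have a fixed distribution $P$ that need not satisfy the model, and Assumptions 1–3 are not maintained. Let $\hat\lambda(\theta)$ be the inner sample minimizer and $\Gamma_n(\theta)=d\hat\lambda(\theta)/d\theta'$. The first-order conditions are $\Psi_n=0$, where
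$$\Psi_n(\theta,\lambda)=\begin{pmatrix}\partial_\theta\Delta_{P_n}(\lambda,\theta)+\Gamma_n(\theta)'\partial_\lambda\Delta_{P_n}(\lambda,\theta)\\E_{P_n}\big[g(X,\theta)e^{\lambda'g(X,\theta)}\big]\end{pmatrix}.$$
Let $R_n$ be the Jacobian of $\Psi_n$.

**Assumption 4.** *(i) $\Theta$ and $\Lambda$ are compact, and $E_P\sup_{\Lambda\times\Theta}e^{\lambda'g(X,\theta)}<\infty$.*

*(ii) For each $\theta$, $E_Pe^{\lambda'g(X,\theta)}$ has a unique minimizer $\lambda(\theta)$ on $\Lambda$. The function $\Delta_P(\lambda(\theta),\theta)$ has a unique maximizer $\theta^*$. Both $\theta^*$ and $\lambda^*=\lambda(\theta^*)$ are interior points.*

*(iii) Almost surely, $g(X,\cdot)$ is continuous on $\Theta$ and twice continuously differentiable on a neighborhood of $\theta^*$.*

*(iv) At $\theta^*$, $\|\dot g\|^2$ and $e^{4\lambda^{*\prime}g}$ are integrable, and $J=(I+g\lambda^{*\prime})\dot g\,e^{\lambda^{*\prime}g}$ is square integrable.*

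*(v) $R_n$ converges in probability, uniformly near $(\theta^*,\lambda^*)$, to a limit whose value $R$ at that point is nonsingular.*

This follows from AD's Assumption 5, together with two conditions that their statement presupposes. One is that $\lambda(\theta)$ is single-valued. The other is that $J$ is square integrable, since its variance enters their asymptotic variance.

**Theorem 5.1.** *Under Assumption 4, $\sqrt n\,\Psi_n(\theta^*,\lambda^*)\xrightarrow{d}N(0,\Omega^*)$ for some finite matrix $\Omega^*$, and*
$$\sqrt n\begin{pmatrix}\hat\theta-\theta^*\\\hat\lambda-\lambda^*\end{pmatrix}\xrightarrow{d}N\big(0,R^{-1}\Omega^*(R^{-1})'\big).$$

As in AD, $\Omega^*$ is the asymptotic variance of the first-order conditions. To compute it, one should use the exact derivative (C.1) rather than the expression displayed in their Appendix D. If Assumptions 1 and 2 also hold with $P_*=P$, this limit is that of Theorem 3.1, because both describe the same estimator.

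## 6. Conclusion

When the moment function is bounded by $o(\sqrt n)$, the ETHD and continuously updated GMM criteria agree to first order wherever either is close to its minimum. Under our assumptions, efficiency and local minimax robustness both follow from this fact. Exponential moments are needed in our arguments only under global misspecification, where the tilt does not vanish.

## Appendix A. Proofs for Sections 2 and 3

We use the i.i.d. central limit theorem and the following uniform law of large numbers (ULLN). Suppose that $\phi(X,\cdot)$ is continuous at each point of a compact set with probability one, and has an integrable envelope. Then its expectation is continuous, and its sample mean converges uniformly in probability (Newey and McFadden, 1994, Lemma 2.4). The convergence is almost sure if $\phi(X,\cdot)$ is almost surely continuous on the whole set (Jennrich, 1969).

For densities $p$ and $q$, we have $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. By the Cauchy–Schwarz inequality, any $\phi$ with $|\phi|\le c$ almost everywhere under $P+Q$ satisfies
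$$\int|\phi|\,|dQ-dP|\le2H(P,Q)\,(E_P\phi^2)^{1/2}+c\,H^2(P,Q).\tag{A.1}$$

**Proof of Theorem 2.1:** Replacing $f$ by $V^{-1/2}f$ and $\Lambda$ by $V^{1/2}\Lambda$, we may assume $V=I$. For an arbitrary $\lambda\in\mathbb R^m$, put $L=\|\lambda\|$, $d=2H(Q^\lambda,Q)$ and $\nu=E_{Q^\lambda}f$. We claim that
$$L\le(1+\kappa L)\,d,\qquad d^2\le\lambda'(\nu-\mu),\qquad\|\nu-\mu\|\le d+\kappa d^2/4 .\tag{A.2}$$
The log-density of $Q^\lambda$ is $\xi=\lambda'(f-\mu)-\log E_Qe^{\lambda'(f-\mu)}$. It satisfies
$$|\xi|\le2\kappa L,\qquad E_Q\xi^2\ge\mathrm{Var}_Q\,\xi=L^2,\qquad d^2=4E_Q(e^{\xi/2}-1)^2 .$$

For the first inequality, note that $|y|\le(1+|y|)\,|e^y-1|$ for all real $y$, as follows from $e^{|y|}\ge1+|y|$. Take $y=\xi/2$ and then $L^2(Q)$ norms.

For the second, the Cauchy–Schwarz inequality gives
$$4(e^{\xi/2}-1)^2=\Big(\int_0^\xi e^{y/2}dy\Big)^2\le\xi(e^\xi-1).$$
The right side has expectation $\lambda'(\nu-\mu)$, because $E_Qe^\xi=1$.

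The third is (A.1) for the measures $Q$ and $Q^\lambda$, with $\phi=u'(f-\mu)$ and $u$ any unit vector.

(i) Let $\lambda$ first minimize $E_Qe^{\lambda'f}$ over the ball $L\le1/\kappa$. Shrinking $\lambda$ toward $0$ cannot lower the objective, so $\lambda'\nu\le0$. Then (A.2) gives $L\le2d$ and $d^2\le L\rho$. Hence $d\le2\rho$ and $L\le4\rho<1/\kappa$. This point is therefore interior to the ball. By strict convexity it is the unique minimizer over $\mathbb R^m$, and so also over $\Lambda$.

(ii) By (A.2), $L\le d/(1-\kappa d)<1/\kappa$. Thus $\lambda$ is interior to $\Lambda$, and $\nu=0$. The other two inequalities in (A.2) become
$$d^2\le-\lambda'\mu\le L\rho\le\frac{d\rho}{1-\kappa d},\qquad\rho\le d+\frac{\kappa d^2}4\le\frac d{1-\kappa d}.$$
These give $|d-\rho|\le\kappa d^2$. Since $(1-y)^{-2}-1\le6y$ on $[0,1/2]$, they also give
$$\|\lambda+\mu\|^2=L^2+\rho^2+2\lambda'\mu\le2d^2\big[(1-\kappa d)^{-2}-1\big]\le12\kappa d^3.\qquad\square$$

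**Proof of Theorem 2.2:** For each $\theta$, choose an inner minimizer $\lambda_n(\theta)$, taking $\lambda_n$ at $\theta_n$. Let $\rho_n(\theta)$ and $d_n(\theta)$ be the corresponding quantities in Theorem 2.1. By definition, $\theta_n$ minimizes $d_n$.

The function $V$ is continuous and nonsingular on a compact set. By (b), with probability tending to one, the eigenvalues of all the $V_n(\theta)$ lie in a fixed interval $[c^2,C^2]$ with $c>0$. Let $\Lambda$ contain the ball of radius $\epsilon$ about $0$. Then Theorem 2.1 applies at every $\theta$ with
$$\kappa=(2b_n+1/\epsilon)/c=o_P(\sqrt n).$$
Consequently, along any sequence in $\Theta$, if one of $\rho_n$ and $d_n$ is $O_P(n^{-1/2})$, then so is the other, and
$$nd_n^2=n\mu_n'V_n^{-1}\mu_n+o_P(1),\qquad\sqrt n\,\lambda_n=-V_n^{-1}\sqrt n\,\mu_n+o_P(1).\tag{A.3}$$

By (c), this applies at $\theta^*$. Since $d_n(\theta_n)\le d_n(\theta^*)$, it also applies at $\theta_n$. Hence $\mu_n(\theta_n)$ and $\lambda_n$ are $O_P(n^{-1/2})$. By (b), $\mu(\theta_n)\xrightarrow{P}0$. As $\mu$ is continuous on the compact set $\Theta$ and vanishes only at $\theta^*$, we get $\theta_n\xrightarrow{P}\theta^*$.

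Now assume (d). For any sequence $t$ with $t/\sqrt n\xrightarrow{P}0$, integrating the derivative gives
$$\sqrt n\,\mu_n(\theta^*+t/\sqrt n)=z_n+(G+o_P(1))\,t .\tag{A.4}$$
Since $G$ has full column rank, $t_n=\sqrt n(\theta_n-\theta^*)$ is $O_P(1)$. For any $t=O_P(1)$, (A.3) and (A.4) give
$$\begin{aligned}nd_n^2(\theta^*+t/\sqrt n)&=(z_n+Gt)'\Omega^{-1}(z_n+Gt)+o_P(1)\\&=z_n'\Pi z_n+(t+Az_n)'\Sigma^{-1}(t+Az_n)+o_P(1).\end{aligned}$$
The value at $t=t_n$ is at most the value at $t=-Az_n$. Therefore $t_n+Az_n=o_P(1)$. Substituting this in the last display and in (A.3) gives the other two expansions. $\square$

**Proof of Theorem 3.1:** Apply Theorem 2.2 to $(P_n,g)$. Condition (a) holds with $b_n=\max_iM(X_i)$, because
$$nP_*(M>\epsilon\sqrt n)\le\epsilon^{-2}E_{P_*}\big[M^2\,\mathbb I(M>\epsilon\sqrt n)\big]\to0 .$$
Conditions (b) and (d) follow from the ULLN, and $z_n\xrightarrow{d}N(0,\Omega)$ gives (c). The limit law follows from $A\Omega A'=\Sigma$, $A\Omega\Pi=0$ and $\Pi\Omega\Pi=\Pi$. Both statistics equal $z_n'\Pi z_n+o_P(1)$, and $\Omega^{1/2}\Pi\Omega^{1/2}$ is an orthogonal projection of rank $m-p$. $\square$

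## Appendix B. Local misspecification

### B.1. Proofs of the main results

**Proof of Theorem 4.1:** For every $Q$ and $\theta$, the definition of $\mathcal X_n$ gives
$$nQ(\mathcal X_n^c)\le nm_n^{-\alpha}E_QM^\alpha,\qquad\sqrt n\,E_Q\|g-g_n\|\le\frac{m_n}{\sqrt n}\,nm_n^{-\alpha}E_QM^\alpha.\tag{B.1}$$
Both $nm_n^{-\alpha}$ and $m_n/\sqrt n$ tend to $0$. Put $v=-A'\nabla\tau(\theta^*)$, so that $v'\Omega v=B^*$, and put $\bar s=2r\sqrt{B^*}$.

*Step 1: the bias is at most $\bar s$.* Let $Q_n\in\mathcal B_n(r)$ and $z_n=\sqrt nE_{Q_n}g_n(X,\theta^*)$. Apply (A.1) with $\phi=u'g_n(\cdot,\theta^*)$, and (B.1) with $Q=P_*$. This gives, for each $u\in\mathbb R^m$,
$$|u'z_n|\le2r(u'\Omega u)^{1/2}+o(1).$$
So $(Q_n,g_n)$ satisfies (c). It satisfies (a) with $b_n=m_n$. It satisfies (b) and (d) by Lemma B.1(i), where differentiation under the integral is allowed because $D$ is bounded on $\mathcal X_n$. By Theorem 2.2,
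$$\sqrt n\big(\bar T(Q_n)-\theta^*\big)=-Az_n+o(1).\tag{B.2}$$
Hence $s_n=\sqrt n\big(\tau\circ\bar T(Q_n)-\tau(\theta^*)\big)$ equals $v'z_n+o(1)$, and $\limsup|s_n|\le\bar s$.

*Step 2: every $s$ with $|s|<\bar s$ is a limit of $s_n$.* Let $\psi_n$ be $v'g_n(\cdot,\theta^*)$ centered under $P_*$, and define
$$dQ_n=\Big(1+\frac{s\,\psi_n}{B^*\sqrt n}\Big)dP_* .$$
This density tends to $1$ uniformly, and $E_{P_*}\psi_n^2\to B^*$. Therefore
$$nH^2(Q_n,P_*)\to\frac{s^2}{4B^*}<r^2,\qquad E_{Q_n}M^\alpha\to E_{P_*}M^\alpha,\qquad v'z_n\to s .$$
So $s_n\to s$, and eventually $Q_n\in\mathcal B_n^\delta(r)$ for any $\delta>E_{P_*}M^\alpha$. If $B^*=0$, then $\bar s=0$ and we take $Q_n=P_*$. Step 1 along near-maximizing sequences, together with Step 2, proves (i).

*Step 3: the sampling error.* Let $Q_n\in\mathcal B_n^\delta(r)$. By (B.1), with probability tending to one the whole sample lies in $\mathcal X_n$, and then $g=g_n$ on the sample. By Lemma B.1 and the boundedness of $z_n$, the pair $(P_n,g)$ satisfies (a)–(d). Theorem 2.2, (B.2) and Lemma B.1(ii) give
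$$\sqrt n\big(\hat\theta-\bar T(Q_n)\big)=-A\big(\sqrt nE_{P_n}g_n(X,\theta^*)-z_n\big)+o_P(1)\xrightarrow{d}N(0,\Sigma).$$
If $E_{Q_n}g(X,\theta^*+t/\sqrt n)=0$, then (B.1) and (A.4) give $z_n\to-Gt$. Since $AG=I$, the right side of (B.2) tends to $t$. This proves (iv).

*Step 4: the risks.* Fix $\delta>E_{P_*}M^\alpha$ and let $Z\sim N(0,B^*)$. By Step 3 and the delta method, along every sequence $Q_n\in\mathcal B_n^\delta(r)$,
$$\sqrt n\big(\tau(\hat\theta)-\tau\circ\bar T(Q_n)\big)\xrightarrow{d}Z .$$
Since $b\wedge\ell$ is bounded and continuous, the innermost limit in (iii) is $E[b\wedge\ell(Z)]$. Monotone convergence in $b$ proves (iii).

Along any subsequence with $s_n\to s$, we have $\sqrt n(\tau(\hat\theta)-\tau(\theta^*))\xrightarrow{d}Z+s$. The innermost limit in (ii) is therefore
$$\sup_{|s|\le\bar s}E\big[b\wedge(Z+s)^2\big].$$
Indeed, Step 1 along near-maximizing sequences gives the upper bound, and Step 2 with continuity in $s$ gives the lower bound. The limit in $b$ is a supremum, so it commutes with the supremum in $s$. The result is $B^*+\bar s^2=(1+4r^2)B^*$. $\square$

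**Proof of Corollary 4.2:** Suppose that $M(y_j)\to\infty$ for some points $y_j$. Let $n_j$ be the least $n$ with $m_n\ge M(y_j)$. Passing to a subsequence, we may assume that $n_j$ is strictly increasing. Put
$$Q_{n_j}=(1-1/n_j)P_*+\delta_{y_j}/n_j,$$
and $Q_n=P_*$ for all other $n$. Then $H^2(Q_n,P_*)\le\int|dQ_n-dP_*|\le2/n$. As $\Lambda$ contains a ball of radius $\epsilon$ about $0$,
$$\sup_{\Lambda\times\Theta}E_{Q_{n_j}}e^{\lambda'g_{n_j}(X,\theta)}\ge n_j^{-1}e^{\epsilon M(y_j)}\ge n_j^{-1}e^{\epsilon m_{n_j-1}}\to\infty .$$
This contradicts (E), so $g$ is bounded. For large $n$ and $\delta$ we then have $T=\bar T$ and $\mathcal B_n^\delta(r)=\mathcal B_n(r)$. Fisher consistency and regularity follow from Theorem 4.1(iv). $\square$

### B.2. Auxiliary lemma and proof

**Lemma B.1.** *Let Assumptions 1–3 hold, and let the sample be drawn from $Q_n\in\mathcal B_n(r)$. Let $\phi$ be $g$ or $gg'$ on $\Theta$, or $\dot g$ on $\mathcal N$, and put $\phi_n=\phi\,\mathbb I_{\mathcal X_n}$. Then:*

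*(i) $E_{Q_n}\phi_n\to E_{P_*}\phi$ and $E_{P_n}\phi_n\xrightarrow{P}E_{P_*}\phi$, uniformly in $\theta$;*

*(ii) $\sqrt n\,(E_{P_n}-E_{Q_n})\,g_n(X,\theta^*)\xrightarrow{d}N(0,\Omega)$.*

**Proof of Lemma B.1:** The function $F=1+M^2+D$ is a $P_*$-integrable envelope for all three choices of $\phi$. Put $F_n=F\,\mathbb I_{\mathcal X_n}$ and $c_n=\sup F_n=o(n)$. Since $E_{P_*}F_n^2\le c_nE_{P_*}F$, (A.1) gives
$$\int F_n\,|dQ_n-dP_*|\le2r\Big(\frac{c_n}nE_{P_*}F\Big)^{1/2}+r^2\frac{c_n}n\to0 .\tag{B.3}$$

Couple $X\sim Q_n$ and $X^*\sim P_*$ maximally. That is, they are equal on a part with law $Q_n\wedge P_*$. On the remaining part they have the mutually singular laws $(Q_n-P_*)^+$ and $(P_*-Q_n)^+$. Define
$$W_n=\big(F_n(X)+F_n(X^*)\big)\,\mathbb I(X\ne X^*)+F(X^*)\,\mathbb I(X^*\notin\mathcal X_n).$$
The first term has the expectation in (B.3), and the expectation of the second vanishes by dominated convergence. Thus $EW_n\to0$. Considering the cases $X=X^*$ and $X\ne X^*$ separately gives
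$$\sup_\theta\|\phi_n(X,\theta)-\phi(X^*,\theta)\|\le W_n,\qquad\|g_n(X,\theta^*)-g(X^*,\theta^*)\|^2\le2W_n .$$

Take $n$ independent copies of $(X,X^*)$, and let $P_n^*$ be the empirical measure of the $X_i^*$. The first bound shows that
$$\sup_\theta\|E_{Q_n}\phi_n-E_{P_*}\phi\|\le EW_n,\qquad E\sup_\theta\|E_{P_n}\phi_n-E_{P_n^*}\phi\|\le EW_n .$$
So (i) follows from the ULLN for $P_n^*$.

The quantity in (ii) differs from $\sqrt nE_{P_n^*}g(X,\theta^*)$ by a normalized sum of centered i.i.d. terms. By the second bound, this sum has mean square at most $2EW_n$. So (ii) follows from the central limit theorem for $P_n^*$. $\square$

## Appendix C. Global misspecification

**Proof of Theorem 5.1:** *Step 1: consistency.* By the ULLN, almost surely the sample means of $e^{\lambda'g}$ and of $e^{\lambda'g/2}\le1+e^{\lambda'g}$ converge uniformly on $\Lambda\times\Theta$ to continuous positive limits. If $\theta_n\to\theta$, every limit point of $\hat\lambda(\theta_n)$ minimizes $E_Pe^{\lambda'g(X,\theta)}$, and so equals $\lambda(\theta)$. Hence $\lambda(\cdot)$ is continuous and $\hat\lambda(\cdot)$ converges to it uniformly. Passing to limit points in
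$$\Delta_{P_n}(\hat\lambda,\hat\theta)\ge\Delta_{P_n}(\hat\lambda(\theta^*),\theta^*)$$
shows that $(\hat\theta,\hat\lambda)\to(\theta^*,\lambda^*)$. Also, $\tilde\lambda=\hat\lambda(\theta^*)\to\lambda^*$.

*Step 2: the first-order conditions at $\theta^*$.* In this step $g$ and $\dot g$ are evaluated at $\theta^*$. The set $\{\lambda:E_Pe^{\lambda'g}<\infty\}$ is convex and contains $0$, $4\lambda^*$ and a neighborhood of $\lambda^*$. So $t\lambda^*$ is interior to it for $0<t<4$. For these $t$ and every $j$, $\|g\|^je^{t\lambda'g}$ therefore has an integrable envelope for $\lambda$ near $\lambda^*$.

Let $h(\lambda)$ collect the entries of
$$e^{t\lambda'g},\quad ge^{t\lambda'g},\quad\dot g'\lambda e^{t\lambda'g}\quad(t=\tfrac12,1),\qquad gg'e^{\lambda'g},\qquad(I+g\lambda')\dot g\,e^{\lambda'g}.$$
Then $h(\lambda^*)$ is square integrable. For the third type of entry, use $J'\lambda^*=(1+\lambda^{*\prime}g)\,\dot g'\lambda^*e^{\lambda^{*\prime}g}$ and consider the sign of $\lambda^{*\prime}g$; this gives the bound $\|\lambda^*\|(\|J\|+\|\dot g\|)$. Moreover, $\partial h/\partial\lambda'$ has an integrable envelope near $\lambda^*$, by the Cauchy–Schwarz inequality and $E_P\|\dot g\|^2<\infty$.

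Since $\lambda^*$ is an interior minimizer, $E_P[ge^{\lambda^{*\prime}g}]=0$. The matrix $S=E_P[gg'e^{\lambda^{*\prime}g}]$ is nonsingular, for otherwise $\lambda^*$ would not be unique. Mean value expansions in $\lambda$ and the ULLN give
$$\tilde\lambda-\lambda^*=-S^{-1}E_{P_n}\big[ge^{\lambda^{*\prime}g}\big]+o_P(n^{-1/2}),$$
$$E_{P_n}h(\tilde\lambda)=E_{P_n}h(\lambda^*)+E_P\Big[\frac{\partial h(\lambda^*)}{\partial\lambda'}\Big](\tilde\lambda-\lambda^*)+o_P(n^{-1/2}).$$
Thus $E_{P_n}h(\lambda^*)$ and $E_{P_n}h(\tilde\lambda)$ are jointly asymptotically normal at rate $\sqrt n$. Implicit differentiation gives
$$\Gamma_n(\theta^*)=-\big(E_{P_n}[gg'e^{\tilde\lambda'g}]\big)^{-1}E_{P_n}\big[(I+g\tilde\lambda')\dot g\,e^{\tilde\lambda'g}\big].\tag{C.1}$$
So $\Psi_n(\theta^*,\lambda^*)$ is a smooth function of these two vectors of means. By the delta method, there are a constant $\psi$ and a finite $\Omega^*$ with
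$$\sqrt n\big(\Psi_n(\theta^*,\lambda^*)-\psi\big)\xrightarrow{d}N(0,\Omega^*).$$

*Step 3: conclusion.* The inner Hessian $E_{P_n}[gg'e^{\lambda'g}]$ is a continuous block of $R_n$, and its limit at $(\theta^*,\lambda^*)$ is $S$. By Assumption 4(v), it is nonsingular on a fixed neighborhood of that point with probability tending to one. By Step 1 and the implicit function theorem, $\hat\lambda(\cdot)$ is then twice continuously differentiable near $\theta^*$. Hence $R_n$ and its uniform limit are continuous, and $\Psi_n(\hat\theta,\hat\lambda)=0$. A row-by-row mean value expansion gives
$$-\Psi_n(\theta^*,\lambda^*)=\big(R+o_P(1)\big)\begin{pmatrix}\hat\theta-\theta^*\\\hat\lambda-\lambda^*\end{pmatrix}.$$
The right side is $o_P(1)$ by Step 1, so $\psi=0$. Multiplying by $\sqrt n$ and inverting $R+o_P(1)$ completes the proof. $\square$
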